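# Satisfiability in Pearl's Causal Hierarchy over a Given Diagram: Tight Bounds for Treewidth, Tractability for Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference usually starts from a causal diagram and asks whether some model with that diagram meets given probabilistic, interventional and counterfactual constraints. The hidden variables of such a model are independent and have unknown ranges, which puts the question beyond known treewidth-based methods. We study it up to an additive tolerance, for arbitrary hidden confounding and polynomial constraints from all three layers of Pearl's Causal Hierarchy. For fixed domain size and tolerance, instances of size $n$ and treewidth $k$ can be solved in time $\exp((\log n)^{O(k)})$, and the linear dependence on $k$ is necessary under the Exponential Time Hypothesis. For pathwidth the problem is fixed-parameter tractable if each hidden variable has boundedly many children, as in every semi-Markovian diagram. This rests on a small-model theorem: a number of hidden values that is independent of the size of the diagram suffices to approximate all local counterfactual probabilities at once. For treewidth, the problem is W[1]-hard even without confounding.

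## 1 Introduction

Pearl's Causal Hierarchy (PCH) [4, 24] sorts statements about a system into three layers. Terms such as $\Pr(Y=1)$ describe observations. Terms such as $\Pr([X=1]\,Y=1)$ describe the outcome of an intervention, here the recovery rate if everyone is treated. Counterfactual terms such as $\Pr([X=1]\,Y=1\wedge[X=0]\,Y=0)$ combine several interventions, here to give the share of patients who recover only with treatment. The satisfiability problem asks whether a set of inequalities over such terms holds in some Structural Causal Model. It is NP-complete for linear inequalities and $\exists\mathbb R$-complete for polynomial ones [16, 22].

Ganian, Gründel and Wietheger [17] began the search for structure that makes this problem tractable. They showed that bounded treewidth suffices for linear inequalities on the first layer, but not once interventions or products are allowed. In their problem the model may use any causal structure.

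In applications, the structure is usually part of the input. A *causal diagram* lists the direct causes of each variable, including hidden common causes, and declares the hidden variables independent. Testing a diagram against data and bounding a causal effect are both satisfiability problems over a given diagram [3, 8, 15, 29].

The diagram brings two difficulties. First, independence makes the set of solutions non-convex, so the linear programs of [17] do not apply. Second, the ranges of the hidden variables are not given. The canonical ranges grow exponentially with the size of a *district*, a set of observed variables connected through hidden causes [25, 29]. Already the path
$$V_1\leftarrow U_1\rightarrow V_2\leftarrow U_2\rightarrow V_3\leftarrow\cdots$$
is a single district. To our knowledge, no subexponential algorithm was known for diagrams of bounded width with unbounded districts, even with an additive tolerance.

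**Contributions.** The problem Approx-SAT takes a diagram, a set of polynomial inequalities over counterfactual terms, and a tolerance $\varepsilon$. The task is to find a model that violates no normalized inequality by more than $\varepsilon$, or to report correctly that no exact model exists. The diagram must be respected exactly. So must every constraint that declares an event impossible, such as a monotonicity assumption.

We measure width on a graph that records both the diagram and the constraints. Bounded width thus corresponds to a tree-like diagram with data given as local tables. Let $n$ be the input size and $d$ the domain size of the observed variables. Our first results determine what treewidth achieves.

> On instances of treewidth $k$, Approx-SAT
>
> **(1)** can be solved in time $\exp\big(f(k,d)\cdot(\varepsilon^{-2}\log n)^{k+2}\big)$ for a computable $f$ (Theorem 5), and
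>
> **(2)** requires time $\exp\big((\log n)^{\Omega(k)}\big)$ under the Exponential Time Hypothesis (ETH), even for $d=2$, constant $\varepsilon$, and linear constraints without interventions (Theorem 8).

Under ETH, the problem at large constant treewidth is therefore neither polynomial-time solvable nor NP-hard.

Pathwidth behaves differently. Let $b$ be the largest number of children of a hidden variable. Markovian diagrams have $b\le 1$, and semi-Markovian diagrams have $b\le 2$.

> On instances of pathwidth $k$,
>
> **(3)** every model can be replaced by one whose hidden variables take at most $N(k,d,b,\varepsilon)$ values, while changing no term by more than $\varepsilon$ (Theorem 12), and
>
> **(4)** Approx-SAT is fixed-parameter tractable w.r.t. $k+d+b+1/\varepsilon$ (Theorem 14).
>
> Moreover, unless FPT = W[1],
>
> **(5)** pathwidth cannot be replaced by treewidth in (4), even for Markovian diagrams with $d=2$ and constant $\varepsilon$ (Theorem 9).

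The bound in (3) depends neither on the number of variables, nor on the number of constraints, nor on the size of the districts. Table 1 gives an overview.

| Diagram | Pathwidth $k$ | Treewidth $k$ |
|---|---|---|
| Markovian | FPT | in XP, W[1]-hard |
| bounded $b$ | FPT | quasi-polynomial, W[1]-hard |
| arbitrary | quasi-polynomial | $\exp((\log n)^{\Theta(k)})$ under ETH |

*Table 1. The complexity of Approx-SAT for fixed $d$ and fixed small $\varepsilon$.*

**Extensions to Partial Identification.** Suppose we want an upper bound on a query $\Pr(e)$ over all models of a satisfiable formula $\phi$. Run either algorithm on $\phi\cup\{\Pr(e)\ge u\}$ for each multiple $u\in[0,1]$ of $\varepsilon$, and take the largest $u$ for which a model is returned. Then every exact model of $\phi$ has $\Pr(e)\le u+\varepsilon$. The returned model satisfies $\phi$ up to $\varepsilon$ and comes within $2\varepsilon$ of this bound. Lower bounds are symmetric. Here the query counts towards the width.

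**Proof Techniques.** We summarize each side of a separator by a random *signature*, which describes how that side reacts to interventions on the separator. Result (1) combines dynamic programming over signature distributions with a sampling argument that shrinks all hidden ranges to size $O(\varepsilon^{-2}\log n)$.

Result (3) must remove the factor $\log n$, although errors can accumulate along the whole path. Pulling an event back through a stretch of the diagram is a linear map of bounded Hilbert–Schmidt norm. We show that all trajectories of such maps can be followed by subspaces of bounded dimension with small *total* error (Lemma 11). The subspaces keep their directions in order of age and only ever replace a direction by older ones. Each trajectory is therefore disturbed a bounded number of times. We then shrink the hidden ranges while preserving expectations on these subspaces exactly. Result (4) additionally uses the stability of Markov chains with few states under small relative errors.

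Results (2) and (5) come from one construction, a Boolean circuit of small treewidth that checks equalities between large values. For (2), we add constraints that force $2r$ hidden variables to take $\Theta(\log n)$ values each. A function of $r$ of these variables then stores an assignment to $\Theta((\log n)^r)$ variables of a constraint satisfaction problem.

**Related Work.** Bläser, Dörfler, Liśkiewicz and van der Zander [8] studied the classical complexity of PCH satisfiability over a given Markovian diagram, for languages with summation. Bounds on counterfactuals go back to the linear programs of Balke and Pearl [3], whose response functions we use. General diagrams lead to polynomial programs of exponential size [15, 29] or to convergent hierarchies of relaxations [23]. Exact computation is NP-hard even on polytrees [28]. Bellot [5] recently characterized when one linear program suffices, for districts with at most two hidden causes.

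The closest algorithms are the approximation schemes of de Campos [13] for MAP and of Mauá, de Campos and Zaffalon [21] for influence diagrams. They require bounded treewidth and bounded ranges for *all* variables. Lemma 4 adapts their idea of discretizing messages. Our normalized tolerance resembles that of Bienstock and Muñoz [7].

Lemma 3 is Hoeffding's argument for multi-sample statistics [18], used as in the small-support theorems for games [2, 20]. Result (2) is in the spirit of known quasi-polynomial lower bounds for games [1, 10]. In particular, forcing a distribution to spread out by testing exponentially many subsets is an idea from [2, 10]. Amplification by read-once formulas is classical [27]. The stability bound behind (4) derives from work on the coin problem [11, 26]. Few natural problems are known to be fixed-parameter tractable for pathwidth and W[1]-hard for treewidth; Grundy Coloring is one [6].

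## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Distances between distributions are total variation distances. For parameterized complexity we refer to [12].

**Syntax.** The observed variables $\mathbf V$ share a domain $D$ of size $d\ge2$. An *event* is a Boolean combination of expressions $[\gamma]\,\psi$. Here $\gamma$ is a possibly empty intervention, assigning values to some observed variables, and $\psi$ is a Boolean combination of atoms $V=v$. A *term* is an expression $\Pr(e)$ for an event $e$, and a *monomial* is a nonempty product of terms.

A *constraint* $C$ has the form $p_C\le0$, where $p_C=c_0+\sum_\mu c_\mu\,\mu$ is an explicit sum of monomials with rational coefficients written in binary. We scale every constraint so that $\sum_\mu|c_\mu|\deg\mu=1$. Changing each term by at most $\eta$ then changes $p_C$ by at most $\eta$. A constraint of the form $\Pr(e)\le0$ is *qualitative*. A *formula* is a set of constraints.

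**Diagrams and Semantics.** A *diagram* is a directed acyclic graph $H$ on $\mathbf V\cup\mathbf U$ in which the hidden variables $\mathbf U$ have no parents. Its *districts* are the components of the graph on $\mathbf V$ that joins variables with a common hidden parent.

A *model* over $H$ gives each hidden variable a finite range and a distribution. It gives each observed variable $V$ a function $f_V$ from the values of its parents to $D$. The hidden variables are independent. Allowing infinite ranges would change nothing [25, 29]. Given the hidden values, $[\gamma]\,\psi$ holds if $\psi$ is true after the variables in $\gamma$ are set as prescribed and all others are evaluated by their functions.

An *$\varepsilon$-model* of $\phi$ is a model that satisfies all qualitative constraints and has $p_C\le\varepsilon$ for all $C\in\phi$. A $0$-model is called *exact*.

A *reweighting* of a model keeps its functions and replaces the distribution of each hidden variable by one whose support is contained in the old support. Reweighting preserves qualitative constraints.

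**The Width of an Instance.** The graph $G_{H,\phi}$ has vertex set $\mathbf V\cup\mathbf U\cup\phi$ and is the union of the following cliques:

- each observed variable together with all its parents;
- for each monomial $\mu$ of a constraint $C$, the vertex $C$ together with all variables in $\mu$.

A *tree decomposition* $(T,\chi)$ assigns a *bag* $\chi(t)$ of vertices to each node of a tree $T$. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. The *width* is the largest bag size minus one. The *treewidth* of the instance is the least width of a tree decomposition of $G_{H,\phi}$. The *pathwidth* is the least width when $T$ is a path. The *separator* of an edge $st$ of $T$ is $\chi(s)\cap\chi(t)$.

A tree or path decomposition of optimal width $k$ can be found in time $2^{O(k^3)}n^{O(1)}$ [9]. By duplicating bags we may assume the following.

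- $T$ has $m=O(n)$ nodes and maximum degree three, and every hidden variable lies in some separator.
- Each observed variable and each monomial is *hosted* by one node whose bag contains its clique.
- No node hosts more than one of them.

We put $K=d^{(k+1)d^{k+1}}$.

**Results from the Literature.** ETH implies that 3-SAT instances with $\nu$ variables and clauses cannot be solved in time $2^{o(\nu)}$ [19]. We use two further results. The first is Dinur's PCP theorem of near-linear size, combined with the standard reductions to bounded degree and bipartite form.

**Fact A** [14]. *There are constants $\Delta,\rho>0$, a finite alphabet $\Sigma$, and a polynomial-time reduction with the following properties. It maps a 3-SAT instance with $\nu$ variables and clauses to a bipartite binary constraint satisfaction problem (CSP) over $\Sigma$, with degree at most $\Delta$ and at most $M=\nu(\log\nu)^{O(1)}$ variables on each side. Satisfiable instances are mapped to satisfiable CSPs. For unsatisfiable instances, every assignment violates at least $\rho M$ constraints.*

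**Fact B** [26, Theorem 1.5 of the arXiv version]. *If $f\colon\{0,1\}^\ell\to\{0,1\}$ is computed by an oblivious read-once branching program of width $w\ge3$, then $\sum_{i\in[\ell]}\big|\mathbb E_x[f(x)(-1)^{x_i}]\big|\le O(\log\ell)^{w-2}$.*

## 3 Satisfiability over a Diagram and Structural Insights

> **Approx-SAT**
>
> **Input:** A domain $D$, a diagram $H$, a formula $\phi$, and a rational $\varepsilon\in(0,1)$.
>
> **Task:** Output an $\varepsilon$-model of $\phi$ over $H$, or report correctly that $\phi$ has no exact model over $H$.

An algorithm for Approx-SAT distinguishes instances with an exact model from instances with no $\varepsilon$-model. Our lower bounds concern this gap problem. We first show that the tolerance, the bound on $d$, and the constraint vertices of $G_{H,\phi}$ are all needed.

**Proposition 1.** *The following are NP-hard, even for Markovian diagrams:*

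*(a) deciding whether an exact model exists, for $d=2$ and bounded pathwidth;*

*(b) Approx-SAT for $\varepsilon=1/4$ and bounded pathwidth;*

*(c) Approx-SAT for $\varepsilon=1/4$ and $d=2$, when deleting the constraint vertices from $G_{H,\phi}$ leaves components of bounded size.*

*Proof.* Take binary variables $X_i,X_i'$ whose only parents are private hidden variables. They are independent, so $\Pr(X_i\ne X_i')\le0$ forces $\Pr(X_i=1)\in\{0,1\}$. For (a), encode Subset Sum by the equation $\sum_i a_i\Pr(X_i=1)=a$. For (c), encode 3-SAT by requiring, for each clause, that the probabilities of its three literals average at least $1/3$.

For (b), take the diagram $X\to Y$ with domain $\{0,\dots,\nu\}$, and read the $i$-th variable of a 3-SAT instance as the event $[X=i]\,Y=1$. Require the negation of each clause to have probability zero. A satisfying assignment defines a suitable $f_Y$. Conversely, any hidden values of positive probability give a satisfying assignment. ∎

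The reduction for (b) remains correct without the diagram. Unless P = NP, it therefore also rules out the XP-algorithm w.r.t. the number of variables that is asked for in [17].

**Signatures.** Fix a model, a topological order of $H$, and values for all hidden variables. The *response* of an observed variable $V$ is $f_V$ with these hidden values plugged in. It is one of at most $K$ functions of the observed parents of $V$. The responses of all variables determine every event.

Let $s,t$ be adjacent nodes of $T$. Let $S_{st}$ be the set of observed variables in their separator. Let $W_{st}$ be the set of observed variables hosted on the side of $s$. Every observed parent of a variable in $W_{st}$ lies in $W_{st}\cup S_{st}$. We define a map
$$\sigma_{st}\colon D^{S_{st}}\to D^{S_{st}\cap W_{st}}$$
as follows. Given $x$, hold $S_{st}$ at $x$ and evaluate the variables of $W_{st}\setminus S_{st}$ by their responses. Then, for each $V\in S_{st}\cap W_{st}$, output the value that the response of $V$ gives on the resulting values of its parents.

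The $V$-coordinate of $\sigma_{st}$ depends only on variables preceding $V$. Any map between these two sets with this property is called a *signature*. There are at most $K$ signatures for each ordered pair $(s,t)$. An event is *at node $t$* if all its variables lie in $\chi(t)$.

**Lemma 2.** *Let $t$ be a node, and let $r$ be the response of the variable hosted at $t$, if there is one.*

*(i) For each neighbor $t'$ of $t$, the signature $\sigma_{tt'}$ is a function of $r$ and the signatures $\sigma_{st}$ with $s\ne t'$.*

*(ii) The truth value of each event at $t$ is a function of $r$ and all signatures $\sigma_{st}$.*

*These functions do not depend on the model and are defined for arbitrary signatures. They can be evaluated in time polynomial in $K$ and the size of the event.*

*Proof.* Let $B=\chi(t)\cap\mathbf V$. For $V\in B$ and $y\in D^B$ we define $g_V(y)$. If $V$ is hosted at $t$, it is the value of $r$ on $y$. Otherwise $V\in S_{st}\cap W_{st}$ for exactly one neighbor $s$, and it is the $V$-coordinate of $\sigma_{st}(y|_{S_{st}})$. In both cases $g_V$ depends only on variables preceding $V$.

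Consider an assignment to $B\cup W_{st}$ that equals $y$ on $B$, and in which every variable of $W_{st}\setminus B=W_{st}\setminus S_{st}$ obeys its response. These variables then have the same values as in the definition of $\sigma_{st}(y|_{S_{st}})$. Hence the response of each $V\in B\cap W_{st}$ evaluates to $g_V(y)$.

Under an intervention on variables of $B$, this observation applies to every neighbor $s$. So each $V\in B$ outside the intervention satisfies $y_V=g_V(y)$, and $y$ can be computed in topological order. Doing this for every intervention in the event proves (ii).

In the definition of $\sigma_{tt'}(x)$, the observation applies to every $s\neq t'$. So we set $S_{tt'}$ to $x$, compute $y_V=g_V(y)$ for $V\in B\setminus S_{tt'}$ in topological order, and output $g_V(y)$ for $V\in S_{tt'}\cap W_{tt'}$. All these variables $V$ are hosted on the side of $t$, so $\sigma_{t't}$ is not used. The same procedure turns arbitrary signatures into a signature. This proves (i). ∎

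When the hidden values are random, $\sigma_{st}$ is a random signature. It depends only on hidden variables that occur in bags on the side of $s$.

## 4 Instances of Bounded Treewidth

We first give the algorithm and then the matching lower bound.

**Lemma 3.** *For every model, every list of $n$ events and every $\eta>0$, there is a reweighting with supports of size at most $N=\lceil\ln(4n)/(2\eta^2)\rceil$ that changes the probability of each listed event by at most $\eta$.*

*Proof.* For each hidden variable $U$, draw independent samples $s_{U,a}$ for $a\in\mathbb Z_N$ and use their empirical distribution. Fix an event with old probability $p$ and new probability $\hat p$. For $\iota\in\mathbb Z_N^{\mathbf U}$, let $Z_\iota$ be the fraction of $a\in\mathbb Z_N$ for which the event holds at the hidden values $(s_{U,\iota_U+a})_U$.

Each $Z_\iota$ is the mean of $N$ independent Bernoulli variables with parameter $p$, and $\hat p$ is the average of all $Z_\iota$. Convexity and Hoeffding's lemma give $\mathbb E\,e^{\lambda(\hat p-p)}\le e^{\lambda^2/(8N)}$ for all $\lambda$. Hence $|\hat p-p|>\eta$ has probability at most $2e^{-2N\eta^2}\le1/(2n)$. A union bound completes the proof. ∎

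**Lemma 4.** *There is an algorithm that, given an instance of treewidth $k$ and an integer $N$, runs in time $(nKN/\varepsilon)^{O(KN^{k+1})}$ and either outputs an $\varepsilon$-model or fails. It does not fail if there is an $(\varepsilon/2)$-model whose hidden ranges have size at most $N$.*

*Proof.* Consider a model in which every hidden range is $[N]$. The *message* from $s$ to $t$ lists, for each assignment to the hidden variables in the separator of $st$, the distribution of $\sigma_{st}$ when all other hidden variables are random.

Once the hidden variables in $\chi(t)$ are fixed, the signatures $\sigma_{st}$ of different neighbors $s$ are independent. By Lemma 2, the message from $t$ to $t'$ is therefore obtained as follows. Draw the hidden variables of $\chi(t)\setminus\chi(t')$, draw the signatures $\sigma_{st}$ with $s\ne t'$ independently from their messages, and combine them. The probability of an event at $t$ is obtained in the same way, using all hidden variables of $\chi(t)$ and all incoming messages.

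*Rounding.* Let $w=\max(K,N)$ and $Z=\lceil16(m+n)w^2/\varepsilon\rceil$. To *round* a distribution on at most $w$ points, round every entry except one largest entry up to a multiple of $1/Z$, and let that largest entry absorb the difference. This moves the distribution by at most $w/Z$. Since $Z>w^2$, it preserves the support.

A *candidate* is a model with ranges $[N]$ whose hidden probabilities are multiples of $1/Z$. We define its *estimated* messages by the recursion above, rounding after every step. By induction, each estimated distribution has the same support as the true one. Its distance from the true one is at most $w/Z$ times the number of nodes on the sending side.

We estimate each term at the host of its monomial. The estimate is within $mw/Z$ of the true value, and it is zero exactly when the true value is. Next we compute each summand $c_\mu\mu$ from these estimates and round it to a multiple of $1/Z$. The resulting estimate of $p_C$ has error at most $(mw+m)/Z\le\varepsilon/8$.

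We *accept* a candidate if every $p_C$ is estimated as at most $3\varepsilon/4$ and the term of every qualitative constraint is estimated as zero. An accepted candidate is an $\varepsilon$-model. Conversely, rounding the hidden distributions of an $(\varepsilon/2)$-model changes each term by at most $nw/Z\le\varepsilon/16$, and so gives an accepted candidate.

*Search.* Root $T$ and label each node $t$ with:

- the distributions of the hidden variables in $\chi(t)$;
- the function of the variable hosted at $t$;
- the estimated messages in both directions on the edges at $t$;
- for each constraint in $\chi(t)$, the sum of its rounded summands hosted in the subtree of $t$.

The sums lie in $[-2,2]$, so there are $Z^{O(KN^{k+1})}$ possible labels. A labeling comes from an accepted candidate exactly if adjacent labels agree on shared data, messages and sums obey their recursions, and the acceptance tests hold. The test for $p_C$ is made at the topmost bag containing $C$. Each condition involves only one node and its children. Bottom-up dynamic programming therefore finds such a labeling if one exists. ∎

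**Theorem 5.** *Approx-SAT can be solved in time $\exp\big(K^{O(1)}(\varepsilon^{-2}\log n)^{k+2}\big)$, where $k$ is the treewidth of the instance.*

*Proof.* If there is an exact model, Lemma 3 with $\eta=\varepsilon/2$ gives an $(\varepsilon/2)$-model with ranges of size $N=O(\varepsilon^{-2}\log n)$. Run the algorithm of Lemma 4 with this $N$. If it fails, report that there is no exact model. ∎

For bounded districts, the known bounds on hidden ranges give a polynomial running time.

**Corollary 6.** *If all districts have size at most $q$, then Approx-SAT can be solved in time $(n/\varepsilon)^{f(k,d,q)}$ for a computable $f$.*

*Proof.* Responses in different districts are independent. Their joint distribution within one district has at most $K^q$ entries and is linear in the distribution of any one hidden variable. Applying Carathéodory's theorem to one hidden variable at a time preserves all these distributions and leaves supports of size at most $K^q+1$. Now use Lemma 4. ∎

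**Lower Bounds.** Both reductions pass through an intermediate problem. A *selection system* has $h\ge0$ shared variables and a linearly ordered set of *modules*. Module $a$ has a *view* $J_a\subseteq[h]$ and an explicit nonempty list of options, from which it selects one option $x_a$. There are two kinds of requirements.

- A *link* between modules $a\ne a'$ demands $g(x_a)=g'(x_{a'})$ for given maps $g,g'$.
- A *cap* on module $a$ demands $\Pr(x_a\in S_a)\le c_a$ for a given set $S_a$ and rational $c_a$. Each module has at most one cap.

The *width* of the system is the largest number of links between a prefix of the order and the remaining modules.

A *strategy* consists of independent finite random variables $U_1,\dots,U_h$ and $(R_a)_a$, together with functions that determine $x_a$ from $R_a$ and $(U_i)_{i\in J_a}$. It is *perfect* if it ignores all $R_a$, satisfies all links with probability one, and satisfies all caps. It is *$(\eta,\varepsilon)$-good* if the probability that some link fails is less than $\eta$ and every cap holds up to an additive $\varepsilon$.

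The next lemma lets a constant tolerance $\varepsilon$ enforce an inverse-polynomial failure probability $\eta$.

**Lemma 7.** *Given a selection system of width $w$ and a rational $\eta\in(0,1)$, one can construct, in time polynomial in the input size and $1/\eta$, an instance $(H,\phi)$ with the following properties.*

*(i) It has $d=2$ and treewidth $O(w+h+1)$. Each constraint compares one term without interventions to a constant. If $h=0$, then $H$ is Markovian.*

*(ii) If there is a perfect strategy, then $\phi$ has an exact model.*

*(iii) If $\phi$ has an $\varepsilon$-model with $\varepsilon\le1/10$, then there is an $(\eta,\varepsilon)$-good strategy.*

*Proof.* We build a Boolean circuit of bounded fan-in. Every input and every gate becomes an observed variable with a private hidden parent. A gate also has its arguments as parents, and a qualitative constraint forbids it to differ from its intended function of them.

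There are two kinds of inputs, *selectors* and *raw coins*. A raw coin has no further parent and is constrained to equal $1$ with probability $1/2$. A *coin* is the parity of $\ell$ fresh raw coins, computed by a chain of gates. We choose $\ell$ so that $2^{-\ell}$ times the total number of coins is at most $1/10$.

For now, assume that all coins are fair. A bit that equals $1$ with a given probability $j/2^q<1$ can then be computed by a chain of AND and OR gates from $q$ fresh coins. We may assume that there are $E\ge1$ links. After renaming values, all link maps take values in $\{0,\dots,Q-1\}$, where $Q$ is a power of two and at most linear in the size of the system.

*Modules.* A module $a$ with options $1,\dots,q$ gets selectors $s_1,\dots,s_{q-1}$. Their further parents are the hidden variables $U_i$ with $i\in J_a$. We interpret $x_a$ as the least $v$ with $s_v=1$, or as $q$ if there is none.

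For each incident link, with map $g$, the module outputs two bits. Given the selectors, these bits are independent and equal $1$ with probability $g(x_a)/Q$. Each is computed in one register. The register starts with a fresh bit of probability $g(q)/Q$. For $v=q-1,\dots,1$, it is overwritten by a fresh bit of probability $g(v)/Q$ if $s_v=1$.

If the module has a cap, a further register computes the indicator of $x_a\in S_a$ in the same way, using constants. We constrain its probability to be at most $c_a$.

*Links.* Let $A,A'$ and $B,B'$ be the bits output for a link by its two modules. The *verdict* of the link is $0$ if $(A-B)(A'-B')=1$. It is $1$ if this product is $-1$, and a fresh coin otherwise. Given the selectors, the verdict equals $1$ with probability
$$\frac12-\frac{(g(x_a)-g'(x_{a'}))^2}{2Q^2}.$$

Let $\lambda$ be the largest power of two that is at most $1/(2E)$. Let $\beta$ be the largest power of two that is at most $\lambda\eta/(4Q^2)$. A register $Y$ starts with a fresh bit of probability $1/2+\beta$. For each link in turn, it is overwritten by the verdict with probability $\lambda$.

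At the end, $Y$ holds its initial bit with probability at least $1/2$, and each given verdict with probability at least $\lambda/2$. For a perfect strategy, therefore, $\Pr(Y=1)\ge1/2+\beta/2$. If the probability that some link fails is at least $\eta$, then
$$\Pr(Y=1)\le\frac12+\beta-\frac\lambda2\cdot\frac{\eta}{2Q^2}\le\frac12. \tag{$*$}$$

*Amplification.* Take $3^t$ disjoint copies of this circuit, each with its own hidden variables and constraints. Feed their bits $Y$ into a complete ternary tree of majority gates, and constrain the root to equal $1$ with probability at least $3/4$.

Suppose that three independent bits each have probability at least $1/2+x$, where $0\le x\le1/4$. Their majority then has probability at least $1/2+\frac32x-2x^3\ge1/2+\frac{11}8x$. Hence some $t=O(\log(1/\beta))$ raises $1/2+\beta/2$ to at least $3/4$. With this $t$ the construction has polynomial size, and playing a perfect strategy in every copy proves (ii).

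*Treewidth.* One copy can be evaluated while storing only $O(w+1)$ bits. Process the modules in order, update all registers of a module in one pass over its selectors, and process each link as soon as both its modules are done. The stored bits and the current gate form the bags of a path decomposition. Add the $h$ shared variables of the copy to all these bags. Each private hidden variable and each constraint is adjacent only to a clique and can be placed in a pendant bag. Joining the copies along the majority tree proves (i).

*Soundness.* In an $\varepsilon$-model, all gates compute their functions with probability one. The raw coins are independent of each other and of the selectors, and their probabilities are within $1/10$ of $1/2$. So every coin is within $2^{-\ell}$ of fair. If we replace all coins by fair ones, the root still equals $1$ with probability at least $3/4-1/10-1/10>1/2$.

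The bits $Y$ of different copies are independent. A majority of independent bits of probability at most $1/2$ has probability at most $1/2$. Hence some copy has $\Pr(Y=1)>1/2$ with fair coins.

The selectors of this copy define a strategy, in which $R_a$ collects the private hidden variables of the selectors of module $a$. By $(*)$, the probability that some link fails is less than $\eta$. The caps hold up to $\varepsilon$, because their registers use no coins. ∎

**Theorem 8.** *There are constants $c,\varepsilon_0>0$ such that the following holds under ETH. For no integer $r\ge2$ can Approx-SAT be solved in time $\exp(O((\log n)^{r-1}))$ on instances with treewidth at most $cr$, $d=2$ and $\varepsilon=\varepsilon_0$. This holds even for linear constraints without interventions.*

*Proof.* Fix $r$ and apply Fact A to a 3-SAT instance. Let $\varepsilon=\varepsilon_0$ be a positive rational that is at most $\min\{1/10,\rho/(13\Delta)\}$. Let $N=\lceil M^{1/r}\rceil$, so that $N^r\le2M$ for large $M$. After adding isolated variables, identify each side of the CSP with $[N]^r$.

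We build a selection system with $h=2r$ and the following modules, in this order.

- For each $i\in[2r]$ there is a *label module* with view $\{i\}$ and options $[N]$.
- There are two *answer modules* with options $\Sigma$. Their views are $\{1,\dots,r\}$ and $\{r+1,\dots,2r\}$.
- For each nonempty box $S=S_1\times\dots\times S_{2r}\subseteq[N]^{2r}$ there is a *checker* with view $[2r]$. Its options are the tuples $(x,y,\alpha,\alpha')\in[N]^r\times[N]^r\times\Sigma^2$ such that $x\mapsto\alpha$, $y\mapsto\alpha'$ satisfies all CSP constraints between $x$ and $y$. Its cap is $\Pr((x,y)\in S)\le|S|/N^{2r}$.

Consecutive checkers are linked to select the same option. The $2r+2$ coordinates of the first checker are linked to the label and answer modules. The system has width $2r+2$ and size $2^{O(N)}$.

Put $\pi=\varepsilon/(2rN)$ and $\eta=\frac12(\pi/N)^{2r}$. Lemma 7 gives an instance of size $n=2^{O(N)}$ and treewidth at most $cr$, for an absolute constant $c$.

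Suppose the CSP has a satisfying assignment. Let each $U_i$ be uniform on $[N]$, and let label module $i$ select $U_i$. Let the answer modules select the values of the CSP variables $(U_1,\dots,U_r)$ and $(U_{r+1},\dots,U_{2r})$, and let the checkers select the combined tuple. This strategy is perfect.

Conversely, suppose there is an $(\eta,\varepsilon)$-good strategy. Let $X_i$ be the selection of label module $i$, and let $R_i$ be its private randomness. Let $S_i$ be the set of values that $X_i$ takes with probability at least $\pi$, and let $S$ be the product of these sets. Then $X=(X_1,\dots,X_{2r})$ lies in $S$ with probability at least $1-\varepsilon$. The cap of the checker for $S$ gives
$$|S|/N^{2r}\ge1-\varepsilon-\eta-\varepsilon\ge1-3\varepsilon .$$

For each $i$ and each $v\in S_i$, independently draw one value of $(U_i,R_i)$ conditioned on $X_i=v$. Draw the private randomness of all other modules once. Each $z\in S$ now specifies a complete outcome, distributed like the outcome of the strategy conditioned on $X=z$. Since $\Pr(X=z)\ge\pi^{2r}$, some link fails on this outcome with probability at most $\eta\pi^{-2r}$. By a union bound, there is a draw for which all links hold for all $z\in S$.

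Fix such a draw. The first answer depends only on the first half of $z$, and the second answer only on the second half. So the answers assign values to the CSP variables in $S_1\times\dots\times S_r$ and in $S_{r+1}\times\dots\times S_{2r}$. By the definition of the checkers' options, they satisfy all constraints between these two sets.

Each set misses at most $3\varepsilon N^r$ variables of its side. Any extension of the assignment therefore violates at most $6\varepsilon\Delta N^r<\rho M$ constraints. By Fact A, the 3-SAT instance is satisfiable.

An algorithm as in the statement would thus solve 3-SAT in time $2^{O(N^{r-1})}=2^{O(M^{1-1/r})}=2^{o(\nu)}$. ∎

**Theorem 9.** *Approx-SAT is W[1]-hard w.r.t. treewidth, even for Markovian diagrams with $d=2$ and $\varepsilon=1/10$.*

*Proof.* We reduce from Multicolored Clique with $q$ colors [12]. We may assume that there is an edge between every two colors. Take $h=0$. For each color, add a module that selects a vertex of that color. For each pair of colors, add a module that selects an edge between them, and link its endpoints to the two vertex modules. The width is at most $q^2$.

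A clique gives a perfect strategy. In a $(1/2,\varepsilon)$-good strategy, all links hold on some outcome, and this outcome is a clique. Lemma 7 yields a Markovian instance of polynomial size and treewidth $O(q^2)$. ∎

## 5 Instances of Bounded Pathwidth

In this section $T$ is a path with nodes $1,\dots,m$, and *cut* $c$ is the edge between nodes $c$ and $c+1$. The *forward state* $\xi_c$ consists of $\sigma_{c,c+1}$ and the values of the hidden variables in the separator of $c$. The *backward state* $\xi'_c$ has $\sigma_{c+1,c}$ in place of $\sigma_{c,c+1}$.

By Lemma 2, all later forward states and all events at nodes $t>c$ are functions of $\xi_c$ and of the hidden variables that occur only to the right of $c$. These hidden variables are independent of $\xi_c$. The functions are defined for every value of $\xi_c$, including values of probability zero. In particular, the forward states form a Markov chain. The symmetric statements hold for backward states.

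We begin with the small-model theorem. The first ingredient shrinks a single hidden range.

**Lemma 10.** *Consider a model, a hidden variable $U$ with at most $b$ children, $R$ real functions on the range of $U$, and $\eta>0$. There is a reweighting of $U$ alone, with support of size at most $(R+1)\lceil K^b/\eta^2\rceil$, that preserves the expectations of these functions and changes the probability of every event by at most $\eta$.*

*Proof.* The distributions on the support of $U$ with the required expectations form a polytope whose vertices have supports of size at most $R+1$. Write the distribution of $U$ as a convex combination of vertices. Draw $q=\lceil K^b/\eta^2\rceil$ vertices independently according to this combination, and take their average as the new distribution.

Fix the values of all other hidden variables. Every event is then determined by the tuple of responses of the children of $U$, which takes at most $K^b$ values. If such a value has old probability $p$, then its new probability has mean $p$ and variance at most $p/q$. By Cauchy–Schwarz, the expected distance between the old and new distributions of the tuple is at most $\sqrt{K^b/q}\le\eta$. Hence, for some draw, this distance is at most $\eta$ on average over the other hidden variables. ∎

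Applying Lemma 10 to every hidden variable would give a total error proportional to their number. The next lemma identifies a bounded number of expectations whose preservation prevents this. Recall that the Hilbert–Schmidt norm of a linear map is the Euclidean norm of its vector of singular values. It is at least the operator norm.

**Lemma 11.** *For all $L\ge1$ and $\eta\in(0,1]$ there is a computable $R$ with the following property. Let $X_1,\dots,X_p$ be finite-dimensional real inner product spaces, and let $A_i\colon X_{i-1}\to X_i$ be linear maps. Suppose that $A_{j\to i}:=A_i\cdots A_{j+1}$ has Hilbert–Schmidt norm at most $L$ for all $j<i$. Then there are subspaces $W_i\subseteq X_i$ of dimension at most $R$ such that*
$$\sum_{i\ge j+3}\operatorname{dist}(A_{j\to i}\,x,\,W_i)\le\eta\|x\|\qquad\text{for all }j\text{ and all }x\in X_j .$$
*Moreover, $W_i$ can be chosen knowing only the spaces and maps up to index $i$.*

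*Proof.* We treat the three residue classes of indices modulo $3$ separately. Renumber the spaces of one class as $X_0,X_1,\dots$, and let $B_i\colon X_{i-1}\to X_i$ be the product of the three original maps in between. Define $B_{j\to i}$ as before, with $B_{i\to i}$ the identity. It suffices to achieve
$$\sum_{i>j}\operatorname{dist}(B_{j\to i}\,x,\,W_i)\le\Lambda\|x\| \qquad\text{for all }j\text{ and all }x\in X_j\tag{$**$}$$
with $\Lambda\le\eta/(3L)$. Indeed, a vector reaches each class within two original steps, during which its norm grows by a factor of at most $L$.

Put $\theta=\eta/(18L^3)$ and $r=\lceil L^2/\theta^2\rceil$. Choose $\tau>0$ so small that $R:=r+\lceil L^2\tau^{-2/3}\rceil$ satisfies $R\tau\le\theta$. Let $Y_i$ be spanned by the top $r$ left singular vectors of $B_i$, or by all of them if there are fewer. Then $\operatorname{dist}(B_ix,Y_i)\le\theta\|x\|$ for all $x$.

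*Construction.* We construct each $W_i$ together with an ordered orthonormal basis, starting from $W_0=\{0\}$. Let $e_1,e_2,\dots$ be the basis of $W_{i-1}$. Scan the vectors $B_ie_1,B_ie_2,\dots$ in order. *Keep* a vector if its distance from the span of the previously kept vectors exceeds $\tau$, and *discard* it otherwise.

Let $W_i$ be spanned by the kept vectors and $Y_i$. Its basis starts with the Gram–Schmidt orthonormalization of the kept vectors, in their order.

By the AM–GM inequality, a map of Hilbert–Schmidt norm at most $L$ multiplies $q$-dimensional volumes by at most $(L^2/q)^{q/2}$. The map $B_i$ is a product of three such maps. If $q\geq 1$ vectors are kept, then $\tau^q<(L^2/q)^{3q/2}$, that is, $q<L^2\tau^{-2/3}$. Hence $\dim W_i\le R$.

*Ranks.* Define a linear map $C_i\colon W_{i-1}\to W_i$ as follows. If $B_ie_a$ is kept, let $C_ie_a=B_ie_a$. Otherwise let $C_ie_a$ be the projection of $B_ie_a$ onto the span of the vectors kept before it.

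The *rank* of $y\in W_i$ is the position of its last nonzero coordinate, or $0$ if $y=0$. Let $y\in W_{i-1}$, and suppose that $a$ of the first $\operatorname{rank}(y)$ scanned vectors are discarded. Then
$$\operatorname{rank}(C_iy)\le\operatorname{rank}(y)-a\qquad\text{and}\qquad\|B_iy-C_iy\|\le a\tau\|y\| .$$
In particular, along any sequence with $y_i=C_iy_{i-1}$, the numbers $a$ add up to at most $R$.

*Total error.* Let $x\in X_j$ be a unit vector. Let $y_{j+1}$ be the projection of $B_{j+1}x$ onto $Y_{j+1}$, and let $z_{j+1}=B_{j+1}x-y_{j+1}$. Then $\|y_{j+1}\|\le L$ and $\|z_{j+1}\|\le\theta$. For $i>j+1$, put $y_i=C_iy_{i-1}$ and $z_i=B_iy_{i-1}-y_i$.

Let $M=\max_i\|y_i\|$. The rank argument gives $\sum_{i>j+1}\|z_i\|\le R\tau M\le\theta M$. From
$$y_i=B_{j+1\to i}\,y_{j+1}-\sum_{s=j+2}^iB_{s\to i}\,z_s$$
we get $M\le L^2+L\theta M$, and so $M\le2L^2$. Hence $\sum_{s>j}\|z_s\|\le3L^2\theta$.

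Let $\Lambda$ be the least constant for which $(**)$ holds. It is finite because there are finitely many spaces. We have
$$B_{j\to i}\,x=y_i+\sum_{s=j+1}^iB_{s\to i}\,z_s,\qquad y_i\in W_i .$$
Applying $(**)$ to each $z_s$ gives
$$\sum_{i>j}\operatorname{dist}(B_{j\to i}\,x,W_i)\le\sum_{s>j}\sum_{i\ge s}\operatorname{dist}(B_{s\to i}\,z_s,W_i)\le(1+\Lambda)\cdot3L^2\theta .$$
As $j$ and $x$ were arbitrary, $\Lambda\le3L^2\theta(1+\Lambda)$. Since $3L^2\theta\le1/2$, this yields $\Lambda\le6L^2\theta=\eta/(3L)$. ∎

**Theorem 12.** *There is a computable function $N(k,d,b,\varepsilon)$ with the following property. Suppose that $G_{H,\phi}$ has a path decomposition of width $k$ and that every hidden variable has at most $b$ children. Then every model over $H$ has a reweighting with supports of size at most $N(k,d,b,\varepsilon)$ that changes the probability of every event at every node by at most $\varepsilon$.*

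*Proof.* We work in $k+1$ rounds, each of which changes these probabilities by at most $\varepsilon/(k+1)$. A hidden variable is *open* until it has been reweighted, and *closed* afterwards. Values of probability zero are always deleted from the ranges. Consider a round at whose start all closed variables have ranges of size at most $N_0$. In the first round, $N_0=1$.

*Choice of variables.* Let $c_1$ be the first cut. Let $c_{i+1}$ be the first cut after $c_i$ whose separator shares no open variable with the separator of $c_i$. This gives cuts $c_1<\dots<c_p$. Let $O_i$ be the set of open variables in the separator of $c_i$.

Every variable occupies an interval of the path, so the sets $O_i$ are pairwise disjoint. By the greedy choice, every separator that contains an open variable meets some $O_i$. In this round we close all variables of $O_1\cup\dots\cup O_p$. After $k+1$ rounds, no open variable remains.

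*Operators.* Write a forward state at $c_i$ as $(a,u)$, where $u$ lists the values of $O_i$. The remaining part $a$ takes at most $L:=KN_0^{k+1}$ values. Let $X_i$ be the space of real functions on these states, with $\|g\|^2=\sum_a\mathbb E_u\,g(a,u)^2$.

For $i<j$ and $g\in X_j$, let $(E_{ij}g)(a,u)$ be the expectation of $g(\xi_{c_j})$ when the chain is started in state $(a,u)$ at $c_i$. These operators compose by the Markov property. The variables of $O_j$ occur only to the right of $c_i$, so their distribution does not depend on the starting state. Hence
$$(E_{ij}g)(a,u)=\mathbb E_{u'}\sum_{a'}\kappa(a,u;a',u')\,g(a',u')$$
for a kernel $\kappa\ge0$ with $\sum_{a'}\kappa(a,u;a',u')=1$. Thus $\mathbb E_{u'}\sum_{a'}\kappa^2\le1$ for every $(a,u)$. This has two consequences:

- $E_{ij}$ has Hilbert–Schmidt norm at most $\sqrt L\le L$;
- $\|E_{ij}g\|_\infty\le\|g\|$, by Cauchy–Schwarz.

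Choose $\eta$ with $(4\sqrt L+8(k+1))\,\eta\le\varepsilon/(k+1)$. Apply Lemma 11 to the sequence $X_p,\dots,X_1$, using the distributions at the *start* of the round. This gives subspaces $W_i\subseteq X_i$ of dimension at most $R$.

For backward states, define spaces $X_i'$ and operators $E'_{ij}\colon X'_j\to X'_i$ for $j<i$ in the same way, but using the distributions at the *end* of the round. Lemma 11, applied to $X'_1,\dots,X'_p$, gives subspaces $W'_i$.

*Reweighting.* In step $i=1,\dots,p$, we apply Lemma 10 to the variables of $O_i$, one at a time. Each time we preserve the expectations of
$$(E_{i,i+1}g)(\xi_{c_i})\ \text{ for }g\in W_{i+1}\qquad\text{and}\qquad(E'_{i,i-1}g')(\xi'_{c_i})\ \text{ for }g'\in W'_{i-1},$$
omitting conditions whose indices lie outside $[p]$. These amount to at most $2R$ linear conditions on the distribution of the current variable.

This definition is not circular. By the last sentence of Lemma 11, $W'_{i-1}$ is determined once $O_1,\dots,O_{i-1}$ have been reweighted. The function $E'_{i,i-1}g'$ involves only distributions of variables that occur only to the left of $c_i$, and these are final by then. It is defined on the whole old range of $O_i$, where it obeys the same sup-norm bound.

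*Error.* Fix an event $e$ at a node that has exactly the chosen cuts $c_1,\dots,c_j$ to its left, where $0\le j\le p$.

For $i\le j$, let $h_i\in X_i$ give the probability of $e$ as a function of the forward state at $c_i$, computed with the distributions at the start of the round. Then $h_i=E_{ij}h_j$ for $i<j$, and $\|h_j\|\le\sqrt L$. Steps $1,\dots,i$ touch no variable that occurs only to the right of $c_i$. So $\Pr(e)=\mathbb E\,h_i(\xi_{c_i})$ holds both before and after step $i$.

Let $i\le j-4$, and let $g\in W_{i+1}$ be closest to $h_{i+1}$. Step $i$ preserves the expectation of $E_{i,i+1}g$, and
$$\|h_i-E_{i,i+1}g\|_\infty\le\operatorname{dist}(h_{i+1},W_{i+1}).$$
So step $i$ changes $\Pr(e)$ by at most twice this distance. By Lemma 11, all steps $i\le j-4$ together change $\Pr(e)$ by at most $2\eta\sqrt L$.

For $i>j$, let $h'_i$ give the probability of $e$ as a function of the backward state at $c_i$, computed with the distributions at the end of the round. The distributions it involves are final before step $i$. So $\Pr(e)=\mathbb E\,h'_i(\xi'_{c_i})$ holds before and after step $i$. Also $h'_i=E'_{i,j+1}h'_{j+1}$ for $i>j+1$. The same argument bounds the total change in the steps $i\ge j+5$ by $2\eta\sqrt L$.

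At most eight steps remain. By Lemma 10, each of them changes $\Pr(e)$ by at most $(k+1)\eta$. The total change in the round is therefore at most $\varepsilon/(k+1)$.

The next round starts with $\max\{N_0,(2R+1)\lceil K^b/\eta^2\rceil\}$ in place of $N_0$. This number depends only on $k,d,b,\varepsilon$ and the number of the round. ∎

Theorem 12 and Lemma 4 already give an XP-algorithm. For fixed-parameter tractability, we must reduce the number of values per stored probability from polynomial to polylogarithmic. The following consequence of Fact B permits this.

**Lemma 13.** *There is a computable function $g$ with the following property. Let $m\geq 2$, and let $P_1,\dots,P_m$ and $P'_1,\dots,P'_m$ be stochastic matrices of matching sizes with at most $w$ rows and columns. Suppose that $|P'_t-P_t|\le\delta P_t+\zeta$ entrywise, where $\delta\le1/2$. Then corresponding rows of $P_1\cdots P_m$ and $P'_1\cdots P'_m$ have distance at most $g(w)(\log m)^{g(w)}\delta+2wm\zeta$.*

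*Proof.* We may assume $w\geq 2$. Fix a starting state and a set of final states. For any chain $x_0,\dots,x_m$ on at most $w$ states, let $h_t(a)$ be the probability of ending in that set from state $a$ at time $t$. We first show that
$$F:=\mathbb E\sum_{t}|h_t(x_t)-h_{t-1}(x_{t-1})|\le\tfrac12\,g(w)(\log m)^{g(w)}$$
for a suitable $g$.

Let $\ell=\lceil\log_2(wm^2)\rceil$, and move each row by distance at most $m^{-2}$ so that its entries become multiples of $2^{-\ell}$. This changes each $h_t$ and the distribution of the trajectory by at most $1/m$. So it changes $F$ by at most $3$.

The new chain is simulated by an oblivious read-once branching program of length $m\ell$ and width at most $2w^2$. For each step, the program reads an $\ell$-bit number, most significant bit first, and compares it with the partial sums of the current row. It stores the current state, together with either the next state or a partial sum that agrees with the bits read so far.

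For a vertex $v$ of the program, let $h(v)$ be its acceptance probability and let $v^0,v^1$ be its successors. Let $v_i$ be the vertex at which bit $i$ is read. By the triangle inequality, the value of $F$ for the new chain is at most $\sum_i\mathbb E\,|h(v_i^0)-h(v_i^1)|/2$.

Swap the labels of outgoing edges where necessary so that $h(v^0)\ge h(v^1)$ for all $v$. This changes neither $h$ nor the distribution of the walk. Afterwards, the $i$-th summand equals $\mathbb E[f(x)(-1)^{x_i}]$, where $f$ is the function computed by the program. Fact B now gives the claimed bound on $F$.

Finally, consider the chain with matrices $P^\theta_t=(1-\theta)P_t+\theta P'_t$ for $\theta\in[0,1]$. We have $|P'_t-P_t|\le2\delta P_t^\theta+2\zeta$, and the rows of $P'_t-P_t$ sum to zero. So the derivative in $\theta$ of the probability of ending in the fixed set is
$$\sum_t\sum_{a,a'}\Pr[x_{t-1}=a]\,(P'_t-P_t)(a,a')\,\big(h_t(a')-h_{t-1}(a)\big),$$
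where probabilities and the functions $h_t$ refer to this chain. Its absolute value is at most $2\delta F+2wm\zeta$. Integrating over $\theta$ proves the lemma. ∎

**Theorem 14.** *Approx-SAT is in FPT w.r.t. $k+d+b+\lceil1/\varepsilon\rceil$, where $k$ is the pathwidth of the instance.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Let $N=N(k,d,b,\varepsilon/2)$. By Theorem 12, it suffices to find an $\varepsilon$-model whenever there is an $(\varepsilon/2)$-model with ranges $[N]$. In this proof, constants in $O(\cdot)$ may depend computably on the parameters.

Pad the path with empty bags so that $m$ is a power of two, and add trivial states at both ends. Each cut has at most $w=KN^{k+1}$ forward states and as many backward states.

The *local choice* at node $t$ consists of the distributions of the hidden variables in $\chi(t)$ and the function of the variable hosted at $t$. It determines the forward transition matrix $P_t$ and the backward transition matrix $Q_t$ of that node.

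The probability of an event at $t$ can be computed from the local choice and the distributions of $\xi_{t-1}$ and $\xi'_t$. We draw the hidden variables of $\chi(t)$, and then draw the two signatures conditioned on the hidden values in their separators. Suppose one of the two distributions is replaced by another with the same support at distance $\lambda$. Then its conditional distributions move by at most $2\lambda$ on average, and the computed probability changes by at most $2\lambda$.

*Rounding.* Let $\delta>0$ be small, to be fixed below, and let $\zeta=\delta/m$. For a distribution $p$ on at most $w$ points, define $\langle p\rangle$ as follows. Round every entry except one largest entry up to a member of $\{0\}\cup\{\zeta(1+\delta)^j:j\ge0\}$, and let that largest entry absorb the difference.

An entry $x$ changes by at most $w\delta x+w\zeta$. The support is preserved if $\delta+w\zeta<1/w$. There are $(\delta^{-1}\log m)^{O(1)}$ possible results. Matrices are rounded row by row.

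Call a change of a stochastic matrix *small* if every entry $x$ moves by $O(\delta x+\zeta)$. By Lemma 13, small changes to the factors of a product of at most $m$ such matrices move each of its rows by at most $\lambda=\delta\cdot O(\log m)^{O(1)}$, where we take $\lambda\ge\delta$.

A *candidate* is a model with ranges $[N]$ whose hidden distributions are possible results of rounding. Each entry of $P_t$ and $Q_t$ is a sum of $O(1)$ products of at most $k+1$ hidden probabilities. So rounding the hidden distributions of a model is a small change to all these matrices, and it changes each term by $O(\lambda)$.

*Estimates.* Fix a candidate and consider the binary tree of dyadic intervals of $[m]$. Let $I'$ and $I''$ denote the left and right halves of an interval $I$. Define bottom-up
$$\hat P_{\{t\}}=\langle P_t\rangle,\qquad\hat P_I=\langle\hat P_{I'}\hat P_{I''}\rangle .$$
Define top-down
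$$\alpha_{I'}=\alpha_I,\qquad\alpha_{I''}=\langle\alpha_I\hat P_{I'}\rangle,$$
where $\alpha_{[m]}$ is the trivial distribution. Define $\hat Q_I$ and $\beta_I$ symmetrically for the backward chain.

Then $\alpha_{\{t\}}$ has the same support as the distribution $P_1\cdots P_{t-1}$ of $\xi_{t-1}$. Up to $\log m$ roundings of cost $O(\delta)$ each, it is the product of the matrices $\hat P_I$ over the maximal dyadic intervals in $[t-1]$.

We pass from the exact product to this one in $1+\log m$ stages. Stage $0$ rounds the matrices $P_s$. Stage $j\ge1$ replaces $\hat P_{I'}\hat P_{I''}$ by $\hat P_I$ for all dyadic $I\subseteq[t-1]$ of length $2^j$. Each stage consists of small changes, so $\alpha_{\{t\}}$ has error $O(\lambda\log m)$. The same holds for $\beta_{\{t\}}$. We thus obtain estimates of all terms that have error $O(\lambda\log m)$ and vanish exactly when the terms do.

For a constraint $C$, let $\omega_C(I)$ be the sum of $|c_\mu|$ over its monomials hosted in $I$. Add up the estimated summands along the binary tree, and at each $I$ round the partial sum towards zero to a multiple of $\delta\,\omega_C(I)$. Each partial sum has $O(1/\delta)$ possible values. The additional error is at most $\delta(1+\log m)$.

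Now fix $1/\delta=O(\log m)^{O(1)}$ so that supports are preserved, rounding the hidden distributions changes each $p_C$ by at most $\varepsilon/8$, and each estimate of a $p_C$ has error at most $\varepsilon/8$. Accept candidates by the rule in Lemma 4. As there, every accepted candidate is an $\varepsilon$-model, and rounding an $(\varepsilon/2)$-model with ranges $[N]$ gives an accepted candidate.

*Search.* Label each dyadic interval $I$ with:

- $\hat P_I$, $\hat Q_I$, $\alpha_I$ and $\beta_I$;
- the distributions of the hidden variables in the two separators bounding $I$;
- the partial sums of the constraints in these two separators;
- the local choice, if $I$ is a single node.

Each $p_C$ is tested at the smallest dyadic interval that contains all bags with $C$. Qualitative constraints are tested at their hosts. All recursions, agreement conditions and tests involve only an interval and its two halves. So dynamic programming on the binary tree finds an accepted candidate if there is one.

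There are $O(\log m)^{O(1)}$ labels per interval. Since $(\log m)^a\le a^{O(a)}m$, the total running time is $f(k,d,b,1/\varepsilon)$ times a fixed polynomial in $n$. ∎

## 6 Concluding Remarks

Up to an additive tolerance, bounded width makes all three layers of the PCH accessible over a given causal diagram, with no assumption on hidden ranges or district sizes. For treewidth the cost is quasi-polynomial, and our bounds match up to a constant factor in the exponent of $\log n$. For pathwidth and bounded $b$ the problem is fixed-parameter tractable. The dependence on the parameters is far too large for direct implementation, and we have not tried to optimize it. Three questions remain open.

- **Semi-Markovian Diagrams of Bounded Treewidth.** The hidden variables in Theorem 8 have many children. Is Approx-SAT in XP w.r.t. treewidth for $b=2$ and fixed $d$ and $\varepsilon$? Lemma 11 relies on a linear order of the directions by age, which is not available when two branches merge.
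- **Unbounded Confounders on Paths.** Can the dependence on $b$ be removed from Theorems 12 and 14?
- **Tolerance in Qualitative Constraints.** Our algorithms remain valid if qualitative constraints may also be violated by $\varepsilon$, whereas Lemma 7 needs them to hold exactly. Do Theorems 8 and 9 extend to that weaker notion of approximation?
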